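\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{babel}

\newcommand{\setX}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Convergence Proof for Derandomized Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of the theorem of Gerber and Bornn that
simulated annealing driven by a $(t,d)_R$-sequence (QMC-SA) converges almost surely
to the global maximum of the objective function $\varphi$. The proof covers every
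dimension $d$, every $R\in\N$ and every cooling schedule with
$\sum_n T_n\log n<\infty$. It rests on one first moment computation, which shows
that the algorithm cannot stay for ever in a thin band $\{p<\varphi<q\}$ below the
maximum. No geometric estimate is needed, and the original condition on the
Minkowski content of the suboptimal level sets is weakened to the requirement that
they have measure zero. An example shows that this requirement cannot be dropped.
We also recover the companion results for deterministic univariate QMC-SA and for
threshold accepting.
\end{abstract}

\section{Introduction}

Simulated annealing (SA) searches for the maximum of a function $\varphi$ by drawing
candidates from a Markov kernel, accepting all those that improve on the current
state and some of those that do not. When the algorithm is driven by IID uniform
numbers and the density of the kernel is bounded below, each candidate has a chance,
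bounded away from zero, of falling near a maximizer. This observation underlies the
classical convergence results for random search \citep{SolisWets1981} and for SA on
bounded domains \citep{Belisle1992}.

\citet{GB2017} introduced a quasi-Monte Carlo version of SA, called QMC-SA, in which
the first $R$ digits of each input are deterministic. Their main result (Theorem~1
of that paper) is that QMC-SA converges almost surely for every $R\in\N$, under a
condition on the temperatures that does not involve $\varphi$. The classical
argument is not available when $R\geq 1$. Each input is then confined to a small
cell, and the cell that leads to the maximizer depends on the current state. An
algorithm that keeps moving may therefore miss it at every iteration.

The original proof overcomes this difficulty geometrically. It bounds the images of
small balls under the Rosenblatt transformation by inner and outer hypercubes,
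uniformly as the current state varies. It then covers neighbourhoods of the level
sets of $\varphi$ by hypercubes, counts these through the Minkowski content, and
bounds the probability of moving from one of them to another
\citep[Lemmas 1, 3 and 6--8, proved in Appendices A and C]{GB2017}. The extension to
time-varying kernels in \citet{GB2018} relies on the same hypercube and covering
estimates, and we know of no other proof.

In this paper we show that all these estimates can be avoided. First, we replace the
neighbourhoods of the level sets by the bands $\{p<\varphi<q\}$. Countably many
bands suffice, so that no bound has to be uniform in the level. Second, we follow a
block of iterations only up to its first acceptance. Until then the state does not
change, and the candidates are an ordinary stratified sample from a single
distribution. If the band is thin, this sample has a fixed chance of containing a
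point above the band and no point inside it, and the first accepted move then leaves
the band.

Several ingredients are borrowed. From \citet{GB2017} we keep the plan of proving
that the values converge before identifying their limit, the bound on the size of
downward moves, and the idea of considering blocks of iterations during which the
state does not move. The block length is the one used in \citet{GB2018}. The first
moment identity below expresses the unbiasedness of stratified sampling
\citep[see, e.g.,][]{Haber1966}, and the passage from one block to infinitely many
is the usual repeated trials argument, as in \citet{SolisWets1981}.

Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:alg} recalls the
algorithm. The proof is given in full in Section~\ref{sec:conv}.
Section~\ref{sec:ext} covers other acceptance rules and Section~\ref{sec:conc}
concludes.

\section{Preliminaries}\label{sec:prel}

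\subsection{Notation}

We work on $\setX=[0,1]^d$; other closed hyperrectangles reduce to this one by
rescaling. Lebesgue measure is denoted by $\lambda$, and $\N=\{0,1,\dots\}$. For
$\varphi:\setX\to\mathbb{R}$ we set $\varphi^*=\sup_{\setX}\varphi$ and use
shorthands such as $\{\varphi\geq q\}=\{\bx\in\setX:\varphi(\bx)\geq q\}$.

Let $K$ be a Markov kernel on $\setX$ with a positive density $K(\by|\bx)$. The
$i$-th component of its Rosenblatt transformation $F_K(\bx,\by)$ is the conditional
CDF of $y_i$ given $y_1,\dots,y_{i-1}$ under $K(\bx,\cdot)$. We write
$F_K^{-1}(\bx,\cdot)$ for the inverse of $F_K(\bx,\cdot)$. The main proof uses only
the standard fact that $F_K^{-1}$ is a measurable map which samples from $K$
\citep{Rosenblatt1952}: for all $\bx\in\setX$ and all Borel sets $C\subseteq\setX$,
\begin{equation}\label{eq:sample}
\lambda\big(\{\bu\in[0,1)^d:\ F_K^{-1}(\bx,\bu)\in C\}\big)=K(\bx,C).
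\end{equation}

\subsection{Definition of $(t,s)$-sequences and of $(t,s)_R$-sequences}

Fix integers $b\geq 2$, $t\geq 0$ and $s\geq 1$. A \emph{$b$-ary box} is a product
of $s$ intervals of the form $[jb^{-k},(j+1)b^{-k})\subseteq[0,1)$, where
$j,k\in\N$ may differ from one factor to the next. The first definition below is
classical \citep[Chapter 4]{Niederreiter1992} and the second is due to
\citet{GB2017}.

\begin{definition}
A deterministic sequence $(\bu^n_\infty)_{n\geq0}$ in $[0,1)^s$ is a
$(t,s)$-sequence in base $b$ if, for all integers $a\geq 0$ and $m\geq t$, each
$b$-ary box of volume $b^{t-m}$ contains $\bu_\infty^n$ for exactly $b^t$ of the
indices $ab^m\leq n<(a+1)b^m$.
\end{definition}

\begin{definition}
For $R\in\N$, the associated $(t,s)_R$-sequence is
\[
\bu_R^n=b^{-R}\big(\lfloor b^R\bu_\infty^n\rfloor+\bz^n\big),\qquad n\geq 0,
\]
where the integer part is taken componentwise and the $\bz^n$ are IID uniform on
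$[0,1)^s$.
\end{definition}

In words, the first $R$ digits of each coordinate are kept and the others are drawn
at random. The points $\bu_R^n$ are thus independent, and $\bu_R^n$ is uniform on
the \emph{cell} containing $\bu_\infty^n$, where a cell is a $b$-ary cube of side
$b^{-R}$.

\section{Quasi-Monte Carlo simulated annealing}\label{sec:alg}

Algorithm~\ref{alg:SA} is the QMC-SA algorithm of \citet{GB2017}. The temperature
$T_n$ may be chosen adaptively, as a measurable function of the first $n-1$
iterations. Since $v^n<1$, a candidate with $\varphi(\by^n)\geq\varphi(\bx^{n-1})$
is always accepted.

\begin{algorithm}[ht]
\caption{QMC-SA}\label{alg:SA}
\begin{algorithmic}[1]
\Require $\bx^0\in\setX$, a kernel $K$, temperatures $T_n>0$ and, in base $b$, a
$(t,d)_R$-sequence $(\bu_R^n)_{n\geq0}$ and a $(0,1)$-sequence $(v^n)_{n\geq0}$.
\For{$n=1,2,\dots$}
\State $\by^n\gets F_K^{-1}(\bx^{n-1},\bu_R^n)$
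\If{$v^n\leq\exp\{(\varphi(\by^n)-\varphi(\bx^{n-1}))/T_n\}$}
\State $\bx^n\gets\by^n$ \Comment{accept}
\Else
\State $\bx^n\gets\bx^{n-1}$ \Comment{reject}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence results}\label{sec:conv}

We make one assumption on the kernel and one on the objective function.
\begin{enumerate}[label=($H_{\arabic*}$)]
\item\label{H:K} The density $K(\by|\bx)$ is continuous on $\setX^2$ and bounded
below by a constant $\underline{K}>0$. We denote its maximum by $\bar K$.
\item\label{H:phi} The function $\varphi$ is continuous, and
$\lambda(\{\varphi=l\})=0$ for every $l<\varphi^*$.
\end{enumerate}
Both hold under the hypotheses of \citet[Theorem 1]{GB2017}. Indeed, \ref{H:K} is
their Assumption $(A_2)$. They also assume that $\varphi$ is continuous and that the
level sets $Z=\{\varphi=l\}$, $l<\varphi^*$, have finite and uniformly bounded
Minkowski contents
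\[
M(Z)=\lim_{\epsilon\downarrow0}\epsilon^{-1}\lambda\big((Z)_\epsilon\big),
\]
where $(Z)_\epsilon$ is the $\epsilon$-neighbourhood of $Z$ in $\setX$. This implies
\ref{H:phi}, because $\lambda(Z)\leq\lambda((Z)_\epsilon)\to0$ when $M(Z)<\infty$.

\subsection{Preliminary results}

The first lemma shows that the values have a limit. It corresponds to Lemmas 4 and 5
of \citet{GB2017}, and the lower bound on $v^n$ is theirs.

\begin{lemma}\label{lem:limit}
Consider Algorithm~\ref{alg:SA} with $R\in\N\cup\{\infty\}$. If $\varphi^*<\infty$,
$v^0=0$ and $\sum_{n\geq1}T_n\log n<\infty$, then $(\varphi(\bx^n))_{n\geq0}$
converges.
\end{lemma}

\begin{proof}
Let $n\geq1$ and take $k$ with $b^{k-1}\leq n<b^k$. Exactly one of
$v^0,\dots,v^{b^k-1}$ lies in $[0,b^{-k})$, namely $v^0$, so
$v^n\geq b^{-k}\geq1/(bn)$. The acceptance rule therefore gives
\begin{equation}\label{eq:down}
\varphi(\bx^n)\geq\varphi(\bx^{n-1})-\epsilon_n
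\end{equation}
with $\epsilon_n=T_n\log(bn)$, which is summable. The sequence
$\varphi(\bx^n)+\sum_{j\leq n}\epsilon_j$ is non-decreasing and bounded above. It
converges, and hence so does $\varphi(\bx^n)$.
\end{proof}

Now let $R\in\N$, and split the indices into blocks
\[
I_a=\{aL,\dots,(a+1)L-1\},\qquad L=b^{t+dR},\quad a\in\N.
\]
For a fixed point $\bx\in\setX$ and a Borel set $C\subseteq\setX$, define the event
\[
E_a(\bx,C)=\big\{F_K^{-1}(\bx,\bu_R^n)\in C\text{ for some }n\in I_a\big\}.
\]

\begin{lemma}\label{lem:block}
For all $a$, $\bx$ and $C$, we have
$K(\bx,C)\leq\Prob\big(E_a(\bx,C)\big)\leq L\,K(\bx,C)$.
\end{lemma}

\begin{proof}
Each cell has volume $b^{-dR}$, so it contains $\bu_\infty^n$ for exactly $b^t$
indices $n\in I_a$. The laws of the points $\bu_R^n$, $n\in I_a$, therefore add up
to $b^tb^{dR}\lambda=L\lambda$ on $[0,1)^d$. By \eqref{eq:sample}, the number $N$ of
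indices $n\in I_a$ with $F_K^{-1}(\bx,\bu_R^n)\in C$ has mean $L\,K(\bx,C)$. Now take
expectations in $N/L\leq\mathbf{1}\{N\geq1\}\leq N$.
\end{proof}

\subsection{Consistency of QMC-SA}

We call an interval $(p,q)$ \emph{thin} if
\[
\eta(p,q):=\underline{K}\,\lambda(\{\varphi\geq q\})
-L\bar K\,\lambda(\{p<\varphi<q\})>0 .
\]
The next lemma is the main step.

\begin{lemma}\label{lem:band}
Consider Algorithm~\ref{alg:SA} with $R\in\N$, assume \ref{H:K}, and let $(p,q)$ be
thin. Then, almost surely, $\varphi(\bx^n)\notin(p,q)$ for infinitely many $n$.
\end{lemma}

\begin{proof}
Let $S=\{p<\varphi<q\}$, $A=\{\varphi\geq q\}$ and $\eta=\eta(p,q)$. For $a\geq1$
and $\bx\in S$, let $G_a(\bx)=E_a(\bx,A)\setminus E_a(\bx,S)$. By
Lemma~\ref{lem:block},
\[
\Prob\big(G_a(\bx)\big)\geq K(\bx,A)-L\,K(\bx,S)\geq\eta .
\]

Suppose that $\bx^{aL-1}=\bx$ and that $G_a(\bx)$ occurs. Up to and including the
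first acceptance in $I_a$, the candidates are $\by^n=F_K^{-1}(\bx,\bu_R^n)$. There
is such an acceptance: otherwise one of the rejected candidates would lie in $A$ and
so improve on $\bx$, which is impossible. Since $E_a(\bx,S)$ does not occur, the
first accepted candidate lies outside $S$. Hence $\bx^n\notin S$ for some
$n\in I_a$.

The inputs $(\bu_R^n)_{n\in I_a}$ are independent of $(\bx^0,\dots,\bx^{aL-1})$.
Consequently, on the event $\{\bx^{aL-1}\in S\}$,
\[
\Prob\big(\bx^n\in S\text{ for all }n\in I_a\,\big|\,\bx^0,\dots,\bx^{aL-1}\big)
\leq1-\eta .
\]
Applying this to $m$ successive blocks gives
\[
\Prob\big(\bx^n\in S\text{ for all }aL-1\leq n<(a+m)L\big)\leq(1-\eta)^m .
\]
Let $m\to\infty$ and then take the union over $a\geq 1$.
\end{proof}

We now obtain Theorem 1 of \citet{GB2017}, with \ref{H:phi} in place of the
condition on the Minkowski content.

\begin{theorem}\label{thm:main}
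Consider Algorithm~\ref{alg:SA} under \ref{H:K} and \ref{H:phi}, with $v^0=0$ and
$\sum_{n\geq1}T_n\log n<\infty$. Then, for every $R\in\N$,
$\varphi(\bx^n)\to\varphi^*$ almost surely.
\end{theorem}

\begin{proof}
Fix $l<\varphi^*$ and let rationals $p<l<q$ tend to $l$. Then
\[
\eta(p,q)\to\underline{K}\,\lambda(\{\varphi>l\})-L\bar K\,\lambda(\{\varphi=l\}).
\]
This limit is positive, because $\{\varphi>l\}$ is a non-empty open subset of
$\setX$ and $\{\varphi=l\}$ is null. So every $l<\varphi^*$ belongs to a thin
interval with rational endpoints.

By Lemma~\ref{lem:limit}, $\varphi(\bx^n)$ has a limit, which is at most
$\varphi^*$. By Lemma~\ref{lem:band}, this limit almost surely belongs to none of
the countably many thin intervals with rational endpoints. It is therefore almost
surely equal to $\varphi^*$.
\end{proof}

This completes the proof of the main result. The deterministic univariate case
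\citep[Theorem 2]{GB2017} also has a short proof. Note that, when $d=1$, a set $Z$
with at least $k$ points satisfies $\lambda((Z)_\epsilon)\geq k\epsilon$ for small
$\epsilon$. A set with finite Minkowski content is thus finite, so the hypotheses of
that result imply the following ones.

\begin{theorem}\label{thm:univ}
Let $d=1$ and $R=\infty$. In addition to the assumptions of Theorem~\ref{thm:main},
suppose that $\{\varphi=l\}$ is finite for every $l<\varphi^*$. Then
$\varphi(x^n)\to\varphi^*$.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:univ}.
\end{proof}

\subsection{The role of the assumption on the level sets}\label{sub:example}

When $R=0$, no condition on the level sets is needed \citep[Section 4.3]{GB2017}.
The following example shows that, for each $R\geq1$, Theorem~\ref{thm:main} becomes
false if this condition is deleted from \ref{H:phi}.

Take $d=1$, $b=2$ and let $(u_\infty^n)_{n\geq0}$ be the van der Corput sequence, so
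that $u_R^n<1/2$ if and only if $n$ is even. The density $g(y)=3/(1+2y)^2$ on
$[0,1]$ has median $1/4$. Let $w:[0,1]\to[0,1]$ be continuous, equal to $0$ on
$[0,1/4]$ and to $1$ on $[3/4,1]$, and set
\[
K(y|x)=w(x)g(y)+\big(1-w(x)\big)g(1-y),\qquad
\varphi(x)=\max\big(0,\,1/4-|x-1/2|\big).
\]
Then \ref{H:K} holds and $\varphi$ is continuous. From a state in $[0,1/4]$, an odd
iteration proposes a point of $[3/4,1]$. From a state in $[3/4,1]$, an even
iteration proposes a point of $[0,1/4]$. As $\varphi$ vanishes on both intervals,
all these candidates are accepted. Starting from $x^0=0$, we thus have
$\varphi(x^n)=0<1/4=\varphi^*$ for every $n$, whatever the temperatures.

\section{A general class of acceptance rules}\label{sec:ext}

The proofs use the form of the Metropolis step only through \eqref{eq:down} and the
acceptance of improving candidates. They therefore also give Corollary 1 of
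\citet{GB2017}, which includes threshold accepting \citep{Dueck1990}.

\begin{corollary}
Let $\epsilon_n\geq0$ with $\sum_{n\geq1}\epsilon_n<\infty$. Replace the test in
Algorithm~\ref{alg:SA} by any rule that accepts when
$\varphi(\by^n)\geq\varphi(\bx^{n-1})$ and rejects when
$\varphi(\by^n)<\varphi(\bx^{n-1})-\epsilon_n$. Suppose that the rule does not look
ahead, in the sense that $(\bx^0,\dots,\bx^n)$ is independent of $(\bz^k)_{k>n}$ for
every $n$. Then Theorems~\ref{thm:main} and~\ref{thm:univ} remain true, with the
conditions on $v^0$ and $T_n$ omitted.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:down} now holds by assumption, and the rest of each proof is
unchanged.
\end{proof}

\section{Conclusion}\label{sec:conc}

The almost sure convergence of QMC-SA follows from two facts: the downward moves are
summable, and each block of inputs is a stratified sample of the unit cube. The
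geometry of the level sets plays no part. Neither does the regularity of the
Rosenblatt transformation, so that in Theorem~\ref{thm:main} the map $F_K^{-1}$ may
be replaced by any measurable sampler satisfying \eqref{eq:sample}. We have not
treated the shrinking kernels of \citet{GB2018}, nor the case $R=\infty$ with
$d\geq2$, which also lies outside the original theorem.

\appendix

\section{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

By Lemma~\ref{lem:limit}, $\varphi(x^n)$ tends to a limit $l$. Suppose that
$l<\varphi^*$, and let $\mathcal{A}\subseteq\N$ be the set of iterations at which
the candidate is accepted. We show that $\mathcal{A}$ has both positive lower
density and zero upper density, which is absurd.

Choose $q\in(l,\varphi^*)$, a closed interval $J\subseteq\{\varphi>q\}$ of positive
length, and $k\in\N$ with $2b^{-k}\leq\underline{K}\,\lambda(J)$. For every $x$, the
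interval $F_K(x,J)$ has length at least $2b^{-k}$, so it contains a $b$-ary interval
of length $b^{-k}$. Every block $\{ab^{t+k},\dots,(a+1)b^{t+k}-1\}$ therefore
contains an index $n$ with $F_K^{-1}(x,u_\infty^n)\in J$. For large $a$, the state
$x$ at the start of the block satisfies $\varphi(x)<q$, so the candidates of that
block cannot all be rejected. Thus $\mathcal{A}$ has lower density at least
$b^{-t-k}$.

On the other hand, all accumulation points of $(x^n)$ lie in the finite set
$Z=\{\varphi=l\}$. For $n\in\mathcal{A}$ we have $u_\infty^n=F_K(x^{n-1},x^n)$, and
$F_K$ is continuous on $[0,1]^2$ by \ref{H:K}. By compactness, all accumulation
points of $(u_\infty^n)_{n\in\mathcal{A}}$ lie in the finite set $D=F_K(Z\times Z)$.
Fix $j\in\N$ and consider the $b$-ary intervals of length $b^{-j}$ whose closure
meets $D$. There are at most $2|D|$ of them, and their union contains $u_\infty^n$
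for all but finitely many $n\in\mathcal{A}$. Each of them receives a proportion
$b^{-j}$ of the points in every block $\{ab^{t+j},\dots,(a+1)b^{t+j}-1\}$. Hence the
upper density of $\mathcal{A}$ is at most $2|D|b^{-j}$. Since $j$ is arbitrary, it
is zero. \qed

\end{document}
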